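\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HT}{\mathcal{P}_{\mathrm{HT}}(\epsilon,u)}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\scoreucb}{\texttt{ScoreUCB}}
\newcommand{\tanhucb}{\texttt{TanhUCB}}
\newcommand{\rareucb}{\texttt{RareUCB}}

\title{The Exact High-Probability Minimax Regret of Heavy-Tailed Bandits,\\ With and Without Knowing $(\epsilon,u)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lai--Robbins theory gives the optimal instance-dependent regret of a stochastic bandit exactly, while worst-case theory mostly gives orders of magnitude. We prove an exact worst-case formula for guarantees that hold with probability $1-\delta$. For every closed, convex and uniformly integrable class of reward laws, the minimax regret with $K$ arms and $T$ rounds is
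\[
(1+o(1))\;T\,\omega\big(K\log(1/\delta)/T\big),
\]
where $\omega(\eta)$ is the largest increase in mean between two laws of the class at Kullback--Leibler divergence at most $\eta$. The error vanishes as $K$ and $1/\delta$ grow, uniformly in the class and in $T\ge K\log(1/\delta)$. This yields the sharp constant for rewards whose moment of order $1+\epsilon$ is at most $u$. We then remove the knowledge of the class. Under truncated non-positivity, one index policy attains the sharp constant for all $(\epsilon,u)$ at once. Without that assumption, one policy, given only an exploration budget, attains on every heavy-tailed class the smallest per-round loss that a learner knowing the class could guarantee with that budget.
\end{abstract}

\section{Introduction}

A stochastic bandit is a tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ of laws on $\R$ with means $\mu_1,\dots,\mu_K$. In round $t$ the learner pulls an arm $I_t$ and observes an independent draw from $\nu_{I_t}$. In the analyses we give an optimal arm the label $1$. With $\Delta_i=\mu_1-\mu_i$, the regret is the random variable $R_T=\sum_{t\le T}\Delta_{I_t}$. For a class $\cD$ of laws, the \emph{minimax regret at confidence $1-\delta$} is
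\[
R^*_{T,\delta}(\cD)=\inf\big\{r:\ \text{some algorithm has }\Pp_{\boldsymbol\nu}(R_T>r)\le\delta\text{ for all }\boldsymbol\nu\in\cD^K\big\}.
\]
Our main example is the heavy-tailed class of \citet{bubeck2013},
\[
\HT=\{P:\ \E_P|X|^{1+\epsilon}\le u\},\qquad \epsilon\in(0,1],\ u>0 .
\]
We write $\mu_P$ for the mean of $P$, and we use the notation
\begin{equation}\label{eq:notation}
p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad \ell=\log\frac1\delta,\qquad \eta=\frac{K\ell}{T},\qquad m=\min\{K,\ell\}.
\end{equation}
Thus $1/p+1/q=1$. We assume $m\ge4$ throughout.

When $(\epsilon,u)$ is known, the minimax expected regret has order $K^{1/q}(uT)^{1/p}$ \citep{bubeck2013,wei2020}. \citet{genalti2024} proved that this order is lost when either parameter is unknown. They also showed that it can be recovered up to logarithms, together with a logarithmic gap-dependent bound, under the following condition of \citet{huang2022}.

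\begin{assumption}[Truncated non-positivity]\label{ass:tnp}
The optimal arm satisfies $\E_{\nu_1}[X\mathbf 1\{|X|>h\}]\le0$ for all $h\ge0$.
\end{assumption}

These results leave at least a constant factor undetermined. They therefore cannot say which algorithm is optimal, or whether knowing the tails has any value under Assumption~\ref{ass:tnp}. For mean estimation with finite variance, the corresponding questions were answered by \citet{catoni2012} and \citet{leevaliant2021}. We ask them for bandits.

\begin{enumerate}[label=\textbf{Research Question \arabic*},leftmargin=4.3cm,itemsep=1pt]
\item \emph{What is the exact minimax regret, and which feature of the reward class determines it?}
\item \emph{Under Assumption~\ref{ass:tnp}, does ignorance of $(\epsilon,u)$ cost anything, even a constant factor?}
\item \emph{Without that assumption, how much must a learner know about the rewards to be exactly optimal?}
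\end{enumerate}

The answers are expressed through the \emph{modulus} of the class and its conjugate,
\begin{align*}
\omega(z)&=\sup\{\mu_Q-\mu_P:\ P,Q\in\cD,\ \KL(P\|Q)\le z\},\\
\omega^*(M)&=\sup\{\mu_Q-\mu_P-M\,\KL(P\|Q):\ P,Q\in\cD\}.
\end{align*}

\paragraph{Original Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item In Sections~\ref{sec:lower} and~\ref{sec:score} we answer Research Question 1. For every closed, convex and uniformly integrable class, and every $T\ge K\ell$,
\[
R^*_{T,\delta}(\cD)=\Big(1+O\big(m^{-1/2}\log m\big)\Big)\,T\,\omega(\eta),
\]
where $O(\cdot)$ hides a universal constant (Theorem~\ref{thm:exact}). For $\HT$ and small $\eta$ this becomes $C_\epsilon(K\ell)^{1/q}(uT)^{1/p}$, with $C_\epsilon$ given by an explicit two-variable program and $C_1=\sqrt2$.

\item In Section~\ref{sec:tanh} we answer Research Question 2. Under Assumption~\ref{ass:tnp} the sharp constant is an explicit $C_\epsilon^\circ$, which is strictly smaller than $C_\epsilon$ when $\epsilon<1$. The policy \tanhucb{} attains it without knowing $\epsilon$, $u$ or $T$ (Theorem~\ref{thm:tanh}).

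\item In Section~\ref{sec:rare} we answer Research Question 3: one real number suffices. Given $M>0$, the policy \rareucb{} guarantees $R_T\le KM\ell+\omega^*(M)T$ for all $T$, up to vanishing errors, on every closed heavy-tailed class, convex or not. Knowing the class would not improve the slope $\omega^*(M)$ (Theorem~\ref{thm:rare}).
\end{itemize}

The constants are sharp for quantiles of the regret as $m\to\infty$. We do not determine them for expected regret or for a fixed number of arms. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Works}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Model input & Assumption & Criterion & Tight up to\\
\midrule
\citet{bubeck2013} & $\epsilon,u$ & none & mean & logarithms\\
\citet{wei2020} & $\epsilon,u$ & none & mean & constants\\
\citet{huang2022} & none & Assumption~\ref{ass:tnp} & mean & constants\\
\citet{genalti2024} & none & Assumption~\ref{ass:tnp} & mean & logarithms\\
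\citet{genalti2026} & schedule & none & mean & logarithms$^\dagger$\\
\midrule
Theorem~\ref{thm:exact} & any convex class & none & quantile & $1+o(1)$\\
Theorem~\ref{thm:tanh} & none & Assumption~\ref{ass:tnp} & quantile & $1+o(1)$\\
Theorem~\ref{thm:rare} & budget & none & quantile & $1+o(1)^\dagger$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees. A dagger marks optimality along a trade-off, which is formulated differently in the two rows.}\label{tab:cmp}
\end{table}

\paragraph{Heavy-tailed bandits and adaptivity.}
Table~\ref{tab:cmp} lists the closest worst-case results. With known parameters, \citet{agrawal2021} attain the exact instance-dependent constant in the sense of \citet{lai1985}. \citet{chen2025} give parameter-free best-of-both-worlds guarantees under a condition like Assumption~\ref{ass:tnp}. The open problem of \citet{genalti2025} has been addressed in two recent papers. \citet{genalti2026} determine the assumption-free trade-off up to logarithms, in the spirit of the range-adaptation results of \citet{hadiji2023}. \citet{do2026} characterize, up to constants, the optimal-arm laws that allow adaptation.

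\paragraph{Sharp constants.}
In mean estimation with finite variance, \citet{catoni2012} obtained the sharp constant and \citet{leevaliant2021} removed the knowledge of the variance. \citet{vanparys2026} obtain exact constants for known moment classes by convex analysis. For bandits, the nearest result we know is that of \citet{hassidim2020}. They obtain the leading constant of the cost of finding a near-best arm among many arms with bounded rewards, and prove it optimal among elimination algorithms. Minimax quantiles are studied in general by \citet{ma2024}.

\paragraph{Borrowed techniques.}
Describing a minimax risk by a modulus goes back to \citet{donoho1991}. Lemma~\ref{lem:score} adapts the saddle-point construction of \citet{juditsky2009}. Both works use the Hellinger distance, whereas the bandit problem is asymmetric and leads to $\KL$. Confidence levels that do not depend on time appear in \citet{abbasi2011}. Bonuses of order $1/N$, which are only approximately optimistic, appear in \citet{leeoh2025}. The factor $e^{-y}/\cosh y$ behind \tanhucb{} is classical for symmetric laws \citep{efron1969}. \rareucb{} is inspired by the universal test of \citet{hoeffding1965}, and Theorem~\ref{thm:lower} is a change of measure as in \citet{garivier2019}.

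\section{Minimax Lower Bounds}\label{sec:lower}

\subsection{A Lower Bound for Every Class}

Suppose that one arm has law $Q$ and all others have law $P$. The good arm can imitate the others for $T/K$ pulls with probability about $\exp(-(T/K)\KL(P\|Q))$. When it does, nearly every round is lost.

\begin{theorem}[Two-law lower bound]\label{thm:lower}
Let $\mu_Q>\mu_P$ and $\KL(P\|Q)\le(1-2m^{-1/2})\eta$. For every algorithm there is an instance with one arm $Q$ and $K-1$ arms $P$ on which
\[
\Pp\big(R_T\ge(1-m^{-1/2})\,T(\mu_Q-\mu_P)\big)>\delta .
\]
\end{theorem}

Varying the horizon gives a lower bound on guarantees of the form $b+sT$. We call $b$ the \emph{exploration budget} and $s$ the \emph{per-round loss}.

\begin{corollary}[Budget versus per-round loss]\label{cor:linear}
Let $m>9$ and $b,s\ge0$, and suppose that $R^*_{T,\delta}(\cD)\le b+sT$ for all $T$. Then all $P,Q\in\cD$ with $\mu_Q>\mu_P$ and $\KL(P\|Q)\le m$ satisfy
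\[
s\ge(1-m^{-1/2})(\mu_Q-\mu_P)-\frac{b}{(1-3m^{-1/2})K\ell}\,\KL(P\|Q).
\]
\end{corollary}

\subsection{The Modulus of the Heavy-Tailed Class}

Define
\begin{align}
a_\epsilon&=\min\big\{\alpha+\beta:\ \alpha,\beta\ge0,\ \ e^{-y-\alpha|y|^p}\le1-y+\beta|y|^p\ \text{ for all }y\in\R\big\},\label{eq:a}\\
a_\epsilon^\circ&=\sup_{y>0}\ y^{-p}\log\cosh y,\notag
\end{align}
and
\[
C_\epsilon=q^{1/q}(p\,a_\epsilon)^{1/p},\qquad C^\circ_\epsilon=q^{1/q}(p\,a^\circ_\epsilon)^{1/p}.
\]

\begin{proposition}[Heavy-tailed modulus]\label{prop:modulus}
Fix $\epsilon\in(0,1]$ and let $\cD=\HT$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For all $M,z>0$, we have $\omega^*(M)\le a_\epsilon uM^{-\epsilon}$ and $\omega(z)\le C_\epsilon u^{1/p}z^{1/q}$. The ratio of the two sides tends to $1$ as $u/M^p\to0$ and as $z\to0$, respectively, uniformly in $u$.
\item If $Q$ is required to be symmetric about $0$, the supremum defining $\omega(z)$ is still at least $(1-o(1))C^\circ_\epsilon u^{1/p}z^{1/q}$ as $z\to0$.
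\item $C_1=C_1^\circ=\sqrt2$, and $C^\circ_\epsilon<C_\epsilon$ for $\epsilon<1$.
\end{enumerate}
\end{proposition}

A law symmetric about $0$ satisfies Assumption~\ref{ass:tnp}. Part (ii) and Theorem~\ref{thm:lower} therefore give a lower bound under that assumption.

\section{Optimal Scores and the Exact Minimax Regret}\label{sec:score}

We replace each reward $x$ by a bounded \emph{score} $\psi(x)$ and give each arm a fixed initial credit. Let $X_{i,j}$ be the $j$th reward of arm $i$, and let $N_i$ be its current number of pulls.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: \scoreucb.}

\emph{Input:} a countable family of bounded measurable scores $\psi_k$, scales $M_k>0$, and numbers $\ell_k$ with $\sum_ke^{-\ell_k}\le\delta/2$.

In each round, pull an arm with the largest index
\[
B_i=\inf_k\ \frac1{N_i}\Big(\sum_{j\le N_i}\psi_k(X_{i,j})+M_k\ell_k\Big),\qquad B_i=+\infty\ \text{ if }N_i=0 .
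\]
\end{minipage}}\end{center}

The analysis treats the arms unequally. One downward deviation of the optimal arm can ruin the run, so it must be excluded at confidence $1-\delta$. Upward deviations of the other arms are independent and average out. We write $\E_i$ for expectation under $\nu_i$.

\begin{lemma}[Regret of \scoreucb]\label{lem:index}
Let $\lambda\in\R$ satisfy $\E_1e^{-\psi_k/M_k}\le e^{-\lambda/M_k}$ for all $k$. Suppose that, for one value of $k$ and some $\gamma>0$ and $s\ge0$,
\begin{equation}\label{eq:upperscore}
\frac{M_k}{\gamma}\log\E_i\,e^{\gamma\psi_k/M_k}\le\lambda-\Delta_i+s\qquad\text{for all arms }i .
\end{equation}
Then, with probability at least $1-\delta$, for all $T$,
\[
R_T\le\sum_i\Delta_i+KM_k\Big(\ell_k+\frac{4\ell}{\gamma m}\Big)+sT .
\]
\end{lemma}

Call a class \emph{regular} if it is weakly closed and uniformly integrable. Such a class is weakly compact, and the mean is continuous on it. Every weakly closed subset of $\HT$ is regular. On a convex regular class, each line above the modulus produces a score.

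\begin{lemma}[Optimal score]\label{lem:score}
Let $\cD$ be convex and regular, let $\gamma\in(0,1/2]$, and put $\rho=(1-\gamma)^{-2}\gamma^{-\gamma}$. Suppose that $\omega(z)\le s_0+\sigma z$ for all $z\ge0$, where $\sigma\ge0$. For all $M>\rho\sigma$ and $s>\rho s_0$ there is a bounded continuous $\psi$ such that
\[
\mu_Q-\mu_P+\frac M\gamma\log\E_Pe^{\gamma\psi/M}+M\log\E_Qe^{-\psi/M}\le s\qquad\text{for all }P,Q\in\cD .
\]
\end{lemma}

Using the tangent to $\omega$ at $\eta$ gives our main result.

\begin{theorem}[Exact minimax regret]\label{thm:exact}
There is a universal constant $c$ such that, for every convex regular class $\cD$ and all $T\ge K\ell$,
\[
\Big(1-\frac3{\sqrt m}\Big)\,T\,\omega\Big(\frac{K\ell}T\Big)\ \le\ R^*_{T,\delta}(\cD)\ \le\ \Big(1+\frac{c\log m}{\sqrt m}\Big)\,T\,\omega\Big(\frac{K\ell}T\Big).
\]
The upper bound is attained by \scoreucb{} with a single score.
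\end{theorem}

No relation between $K$ and $\ell$ is needed, and the class may vary with $K$, $T$ and $\delta$. Proposition~\ref{prop:modulus} now gives the following.

\begin{corollary}[Heavy-tailed bandits, known parameters]
Fix $\epsilon\in(0,1]$. As $m\to\infty$ and $\eta\to0$, uniformly in $u$,
\[
R^*_{T,\delta}(\HT)=(1+o(1))\,C_\epsilon\,\big(K\log\tfrac1\delta\big)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}} .
\]
\end{corollary}

For $\epsilon=1$ this is $\sqrt{2uKT\log(1/\delta)}$. Theorem~\ref{thm:exact} also covers rewards in $[0,1]$. There $\omega(z)\sim\sqrt{z/2}$, by Pinsker's inequality and Bernoulli laws near $1/2$, so the minimax regret is asymptotic to $\sqrt{KT\log(1/\delta)/2}$.

\section{Exactly Optimal $(\epsilon,u)$-Adaptive Algorithms}

\subsection{The \tanhucb{} Algorithm under Assumption~\ref{ass:tnp}}\label{sec:tanh}

The score of Lemma~\ref{lem:score} depends on the class. Under Assumption~\ref{ass:tnp}, one shape of score is optimal for every $\epsilon$, and it is optimistic at every scale. The index can then select the scale.

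Let $\gamma=m^{-1/2}$. We call \tanhucb{} the instance of Algorithm 1 that uses, for $k\in\mathbb Z$,
\[
h_k=(1+\gamma)^k,\qquad M_k=\frac{h_k}{1-\gamma},\qquad \ell_k=\log\frac{5(1+|k|)^2}{\delta},
\]
\[
\psi_k(x)=-M_k\log\big(1-(1-\gamma)\tanh(x/h_k)\big).
\]
Its only inputs are $K$ and $\delta$.

\begin{theorem}[Exact adaptation under Assumption~\ref{ass:tnp}]\label{thm:tanh}
There is a universal constant $c$ with the following property. For all $\epsilon\in(0,1]$, $u>0$, $T\ge K\ell$, and all $\boldsymbol\nu\in\HT^K$ satisfying Assumption~\ref{ass:tnp}, with probability at least $1-\delta$, \tanhucb{} has
\[
R_T\le\bigg(1+\frac{c\log^2m}{\sqrt m}+\frac{c\log\big(2+|\log(\epsilon u/\eta)|\big)}{\ell}\bigg)\,C^\circ_\epsilon\,(K\ell)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}} .
\]
Conversely, for fixed $\epsilon$, as $m\to\infty$ and $\eta\to0$, the minimax regret over these instances is at least $(1-o(1))C^\circ_\epsilon(K\ell)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}$, even when $\epsilon$, $u$ and $T$ are known.
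\end{theorem}

For example, take $\delta=1/T$ and let $K\to\infty$ with $K\log T=o(T)$. Both error terms then vanish for every fixed $(\epsilon,u)$, so knowing the parameters does not improve the leading term.

\subsection{The \rareucb{} Algorithm without Assumption~\ref{ass:tnp}}\label{sec:rare}

Without an assumption, a learner that explores little must pay on classes with heavier tails \citep{genalti2024,genalti2026}. We therefore fix the exploration budget at $KM\ell$ and ask for the smallest per-round loss. By Corollary~\ref{cor:linear}, this loss is asymptotically at least $\omega^*(M)$, even for a known class. We show that one algorithm reaches this value for all classes.

The algorithm uses the other arms in place of a model. It ranks arms by a lightly clipped mean plus a bonus of about $M\ell/N_i$. An arm whose sample looks \emph{rare} among the arms receives a much larger bonus. This is affordable because few arms can be rare. If the sample of the optimal arm is not rare, it resembles the true law $\nu_i$ of another arm. At confidence $1-\delta$, this can last only while $N_1\KL(\nu_i\|\nu_1)\lesssim\ell$. The index of the optimal arm is then roughly
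\[
\mu_i+M\ell/N_1\ \gtrsim\ \mu_i+M\,\KL(\nu_i\|\nu_1)\ \ge\ \mu_1-\omega^*(M).
\]

To make this precise, put
\[
A=\lceil\sqrt{\log m}\,\rceil,\qquad\gamma=A^{-4},\qquad\kappa=\lceil K/\sqrt m\,\rceil .
\]
Let $f_0(y)=\max\{-A,\min\{y,A\}\}$ and $f_r(y)=(\tanh y)^r$ for $r\ge1$. Write $S_{i,r}(N)=\sum_{j\le N}f_r(X_{i,j}/M)$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 2: \rareucb.}

\emph{Input:} $K$, $\delta$ and $M>0$. All arms start \emph{ordinary}. Let $c_i=1+1/A$ while arm $i$ is ordinary, and $c_i=2A$ once it is \emph{promoted}. Repeat:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Select an arm $i$ maximizing $B_i=(S_{i,0}(N_i)+c_i\ell)/N_i$, where $B_i=+\infty$ if $N_i=0$.
\item Pull it until its count rises from $N_i$ to $N=\lfloor(1+\gamma)N_i\rfloor+1$.
\item Call it \emph{eligible} if $N\ge\gamma\ell$ and, in addition, $N\le A^2\ell$ or $S_{i,2}(N)>2\gamma\ell$.
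\item Compute its \emph{signature} $\big(N,\ \lfloor S_{i,0}(N)/(\gamma\ell)\rfloor,\dots,\lfloor S_{i,A}(N)/(\gamma\ell)\rfloor\big)$.
\item If it is ordinary and eligible, and fewer than $\kappa$ arms have been promoted with this signature, promote it permanently.
\end{enumerate}
\end{minipage}}\end{center}

\begin{theorem}[One algorithm for all classes]\label{thm:rare}
Fix $\epsilon\in(0,1]$ and $\xi>0$, both unknown to \rareucb.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item There is $m_0(\epsilon,\xi)$ such that, for all $m\ge m_0$, all $M>0$, all $u\le M^p$ and all $\boldsymbol\nu\in\HT^K$, with probability at least $1-\delta$,
\[
R_T\le(1+\xi)\big(KM\ell+a_\epsilon uM^{-\epsilon}\,T\big)\qquad\text{for all }T .
\]
\item For every $M>0$ and every weakly closed class $\cD$ contained in some $\HT$, there is $m_0(\cD,M,\xi)$ such that, for all $m\ge m_0$ and all $\boldsymbol\nu\in\cD^K$, with probability at least $1-\delta$,
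\[
R_T\le(1+\xi)KM\ell+(\omega^*(M)+\xi)\,T\qquad\text{for all }T .
\]
\end{enumerate}
Both slopes are optimal. Suppose that $R^*_{T,\delta}\le(1+o(1))KM\ell+sT$ for all $T$, as $m\to\infty$. Then $s\ge\omega^*(M)-o(1)$ in (b), and $s\ge(1-o(1))a_\epsilon uM^{-\epsilon}$ in (a) provided that $u/M^p\to0$.
\end{theorem}

The line $KM\ell+a_\epsilon uM^{-\epsilon}T$ is tangent to the minimax curve $C_\epsilon(K\ell)^{1/q}(uT)^{1/p}$ at $T_0=K\ell M^p/(\epsilon a_\epsilon u)$. Hence, whenever $u/M^p\to0$, the same algorithm is exactly minimax for each pair $(\epsilon,u)$ at that pair's own horizon $T_0$. At horizon $\tau T_0$ the ratio of the line to the curve is $\tau^{-1/p}/q+\tau^{1/q}/p$. With finite variance, for instance, choosing $M$ from a guess of $u$ that is wrong by a factor of four costs a factor of at most $5/4+o(1)$.

\section{Conclusions}

With many arms and high confidence, the minimax regret over a convex reward class reduces to an optimization over two laws. For heavy tails this gives the sharp constant for every moment order. The optimum can be reached without knowing $(\epsilon,u)$: at every horizon under truncated non-positivity, and for a prescribed exploration budget in general.

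Three problems remain. The first is to find an equally explicit formula for expected regret or for few arms. The second is quantitative: our proof of Theorem~\ref{thm:rare} needs a very large $m$, and we do not claim that \rareucb{} is practical. The third is to remove the doubly logarithmic dependence on $u$ in Theorem~\ref{thm:tanh}.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Agrawal et al.(2021)]{agrawal2021} S.~Agrawal, S.~Juneja, and W.~M. Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021.
\bibitem[Bubeck et al.(2013)]{bubeck2013} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem[Catoni(2012)]{catoni2012} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
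\bibitem[Chen et al.(2025)]{chen2025} Y.~Chen, J.~Huang, Y.~Dai, and L.~Huang. uniINF: best-of-both-worlds algorithm for parameter-free heavy-tailed MABs. \emph{ICLR}, 2025.
\bibitem[Do and Nguyen(2026)]{do2026} T.~N. Do and H.~D. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
\bibitem[Donoho and Liu(1991)]{donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 1991.
\bibitem[Efron(1969)]{efron1969} B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 1969.
\bibitem[Garivier et al.(2019)]{garivier2019} A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 2019.
\bibitem[Genalti et al.(2024)]{genalti2024} G.~Genalti, L.~Marsigli, N.~Gatti, and A.~M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. \emph{COLT}, 2024. arXiv:2310.02975.
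\bibitem[Genalti and Metelli(2025)]{genalti2025} G.~Genalti and A.~M. Metelli. Open problem: regret minimization in heavy-tailed bandits with unknown distributional parameters. \emph{COLT}, 2025.
\bibitem[Genalti and Metelli(2026)]{genalti2026} G.~Genalti and A.~M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
\bibitem[Hadiji and Stoltz(2023)]{hadiji2023} H.~Hadiji and G.~Stoltz. Adaptation to the range in $K$-armed bandits. \emph{JMLR}, 2023.
\bibitem[Hassidim et al.(2020)]{hassidim2020} A.~Hassidim, R.~Kupfer, and Y.~Singer. An optimal elimination algorithm for learning a best arm. \emph{NeurIPS}, 2020.
\bibitem[Hoeffding(1965)]{hoeffding1965} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 1965.
\bibitem[Huang et al.(2022)]{huang2022} J.~Huang, Y.~Dai, and L.~Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. \emph{ICML}, 2022.
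\bibitem[Juditsky and Nemirovski(2009)]{juditsky2009} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 2009.
\bibitem[Lai and Robbins(1985)]{lai1985} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 1985.
\bibitem[Lee and Oh(2025)]{leeoh2025} H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
\bibitem[Lee and Valiant(2021)]{leevaliant2021} J.~C.~H. Lee and P.~Valiant. Optimal sub-Gaussian mean estimation in $\R$. \emph{FOCS}, 2021.
\bibitem[Ma et al.(2024)]{ma2024} T.~Ma, K.~A. Verchand, and R.~J. Samworth. High-probability minimax lower bounds. Preprint, 2024.
\bibitem[van Parys and Zwart(2026)]{vanparys2026} B.~P.~G. van Parys and B.~Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
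\bibitem[Wei and Srivastava(2020)]{wei2020} L.~Wei and V.~Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493, 2020.
\end{thebibliography}

\appendix
\section{Proofs and Derivations}\label{app:proofs}

All rewards $X_{i,j}$ are drawn independently in advance. We use the following standard facts.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Ville's inequality.} If $Z_j$ are i.i.d.\ with $\E e^{Z_j}\le1$, then $W=\sup_{N\ge0}\sum_{j\le N}Z_j\ge0$ satisfies $\Pp(W\ge w)\le e^{-w}$. Hence $\E e^{W/2}\le2$, and $K$ independent suprema of this kind satisfy
\begin{equation}\label{eq:sumW}
\Pp\Big(\sum_iW_i\ge w\Big)\le2^Ke^{-w/2}.
\end{equation}
\item \emph{Maximal Bernstein inequality.} For independent centered variables bounded by $b$ with total variance at most $V$, some partial sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2bx/3))$.
\item \emph{Donsker--Varadhan formula.} We have $\KL(P\|Q)\ge-\E_Pg-\log\E_Qe^{-g}$ for every $P$-integrable $g$. Equality holds for the supremum over continuous real functions on the compact space $[-\infty,\infty]$.
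\item \emph{Elementary bounds.} $e^z\le1+z+z^2$ for $|z|\le1$; $\tanh^2y\le\min\{y^2,1\}\le|y|^p$; and $x+y\ge(px)^{1/p}(qy)^{1/q}$ for $x,y\ge0$. Also, for $a,z>0$,
\begin{equation}\label{eq:opt}
\min_{M>0}\,(Mz+auM^{-\epsilon})=q^{1/q}(pa)^{1/p}u^{1/p}z^{1/q},\quad\text{attained at }M=(\epsilon au/z)^{1/p}.
\end{equation}
\end{itemize}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Pp_0$ be the law of the first $T$ rounds when all arms have law $P$. Choose an arm $i$ whose expected number of pulls under $\Pp_0$ is at most $T/K$. Let $\Pp'$ be the law when that arm is changed to $Q$, and let $E$ be the event that it is pulled at most $T/\sqrt m$ times. Markov's inequality gives $\Pp_0(E)\ge1-\sqrt m/K\ge1-m^{-1/2}$. By data processing and the chain rule,
\[
\Pp_0(E)\log\frac1{\Pp'(E)}\le\KL(\Pp_0\|\Pp')+\log2\le(1-2m^{-1/2})\ell+\log2<(1-m^{-1/2})\ell ,
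\]
since $\ell/\sqrt m\ge2$. Thus $\Pp'(E)>\delta$. On $E$ the regret in the changed instance is at least $(1-m^{-1/2})T(\mu_Q-\mu_P)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Write $D=\KL(P\|Q)>0$ and take $T=\lfloor(1-2m^{-1/2})K\ell/D\rfloor$. Since $K\ell/D\ge m$, we have $T\ge(1-3m^{-1/2})K\ell/D>0$. Theorem~\ref{thm:lower} gives $b+sT\ge(1-m^{-1/2})T(\mu_Q-\mu_P)$. Divide by $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
The pair $(1,1)$ is feasible in \eqref{eq:a}, as one checks separately for $|y|\le1$ and $|y|>1$. The feasible set is closed, so the minimum exists. Letting $y\to\pm\infty$ shows that every feasible pair has $\alpha,\beta>0$.

\emph{(i), upper bounds.} Let $(\alpha,\beta)$ be optimal and put $v=u/M^p$. Apply the Donsker--Varadhan inequality to $g=y+\alpha|y|^p$, with $y=x/M$. For $P,Q\in\HT$,
\[
\KL(P\|Q)\ge-\frac{\mu_P}M-\alpha v-\log\Big(1-\frac{\mu_Q}M+\beta v\Big)\ge\frac{\mu_Q-\mu_P}M-a_\epsilon v .
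\]
This bounds $\omega^*(M)$. The bound on $\omega(z)\le Mz+\omega^*(M)$ follows from \eqref{eq:opt}.

\emph{(i), lower bounds.} Consider the convex cone of pairs $\pi\ll\pi'$ of finitely supported nonnegative measures on $\R\setminus\{0\}$. Define
\[
\Gamma=\sum_yy\,(\pi'_y-\pi_y),\qquad H=\sum_y\Big(\pi_y\log\frac{\pi_y}{\pi'_y}-\pi_y+\pi'_y\Big).
\]
Let $V$ be the supremum of $\Gamma-H$ subject to $\pi(|y|^p)\le1$ and $\pi'(|y|^p)\le1$.

Fix a feasible pair. For small $v=u/M^p$, let $P$ put mass $v\pi_y$ at each point $My$ and its remaining mass at $0$. Define $Q$ in the same way from $\pi'$. Then $P,Q\in\HT$, and
\begin{equation}\label{eq:pair}
\mu_Q-\mu_P=Mv\Gamma=u^{1/p}v^{1/q}\Gamma,\qquad\KL(P\|Q)=vH+O(v^2).
\end{equation}
With the upper bound on $\omega^*$, this shows that $V\le a_\epsilon$.

The objective $\Gamma-H$ is concave, and the zero pair is strictly feasible. By Lagrange duality there are $\alpha,\beta\ge0$ such that, on the whole cone,
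\[
\Gamma-H-\alpha\,\pi(|y|^p)-\beta\,\pi'(|y|^p)\le V-\alpha-\beta .
\]
The zero pair gives $\alpha+\beta\le V$. The left side is positively homogeneous and bounded above, so it is nonpositive. Let $\pi'$ be the unit mass at $y$, and let $\pi=e^{-y-\alpha|y|^p}\pi'$. The left side becomes $e^{-y-\alpha|y|^p}-1+y-\beta|y|^p$. So $(\alpha,\beta)$ is feasible in \eqref{eq:a}, and $V=a_\epsilon$.

For any $a\in(0,a_\epsilon)$, choose a feasible pair with $\Gamma-H\ge a$. It has $H>0$, because $\pi\ne\pi'$. By \eqref{eq:pair}, $\omega^*(M)\ge(a-O(v))uM^{-\epsilon}$. Also $\Gamma\ge a+H\ge(pa)^{1/p}(qH)^{1/q}$. Choose $M$ so that $v=(1-o(1))z/H$ and $\KL(P\|Q)\le z$. Then
\[
\omega(z)\ge(1-o(1))\,q^{1/q}(pa)^{1/p}u^{1/p}z^{1/q}.
\]
Let $a\uparrow a_\epsilon$.

\emph{(ii).} Fix $y>0$, and put $d=\tanh y$ and $H=yd-\log\cosh y>0$. For $z\le H$, let $w=z/H$ and $x=(u/w)^{1/p}$. Let $Q$ put mass $w/2$ at each of $\pm x$, and let $P$ put mass $w(1\mp d)/2$ at $\pm x$. Both put their remaining mass at $0$. Both have $p$th absolute moment $u$, and
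\[
\KL(P\|Q)=wH=z,\qquad\mu_Q-\mu_P=u^{1/p}z^{1/q}\,d\,H^{-1/q}.
\]
Since $yd=\log\cosh y+H\ge(p\log\cosh y)^{1/p}(qH)^{1/q}$, we have
\[
dH^{-1/q}\ge q^{1/q}(p\,y^{-p}\log\cosh y)^{1/p}.
\]
Take the supremum over $y$.

\emph{(iii).} Let $(\alpha,\beta)$ be feasible and $y>0$. Put $w_\pm=1\mp\tanh y=e^{\mp y}/\cosh y$. The inequality $e^z\ge w(z-\log w+1)$, which is an equality only if $e^z=w$, gives
\[
1\mp y+\beta y^p\ \ge\ e^{\mp y-\alpha y^p}\ \ge\ w_\pm\,(1+\log\cosh y-\alpha y^p).
\]
Summing over the two signs yields $(\alpha+\beta)y^p\ge\log\cosh y$. Equality would force $1\mp y+\beta y^p=w_\pm$ for both signs, hence $y=\tanh y$, which is false. So $a_\epsilon\ge a^\circ_\epsilon$. The inequality is strict for $\epsilon<1$, because the supremum defining $a^\circ_\epsilon$ is then attained.

For $\epsilon=1$ we have $a_1^\circ=1/2$. The function $\log(1-y+y^2/3)+y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9-9y+3y^2)$, so it is nonnegative. Hence $(1/6,1/3)$ is feasible and $a_1=1/2$.
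\end{proof}

\subsection{Scores and the Exact Minimax Regret}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Apply Ville's inequality to $(\lambda-\psi_k(X_{1,j}))/M_k$ for each $k$. By a union bound, with probability at least $1-\delta/2$, we have $B_1\ge\lambda$ at all times.

For the value of $k$ in \eqref{eq:upperscore}, let
\[
W_i=\sup_{N\ge0}\frac\gamma{M_k}\sum_{j\le N}\big(\psi_k(X_{i,j})-\lambda+\Delta_i-s\big).
\]
By \eqref{eq:sumW} and $K\ge4$, with probability at least $1-\delta/2$, we have $\sum_iW_i\le2(K+\ell)\le4K\ell/m$.

Work on both events. Let $n_i$ be the count of arm $i$ just before its last pull up to time $T$, with $n_i=0$ if it was never pulled. If $n_i\ge1$, its index at that pull was at least $\lambda$. Therefore
\[
n_i\lambda\le\sum_{j\le n_i}\psi_k(X_{i,j})+M_k\ell_k\le n_i(\lambda-\Delta_i+s)+M_kW_i/\gamma+M_k\ell_k .
\]
So $n_i\Delta_i\le n_is+M_k(\ell_k+W_i/\gamma)$, which also holds if $n_i=0$. Sum over $i$, using $R_T\le\sum_i(n_i+1)\Delta_i$ and $\sum_in_i\le T$.
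\end{proof}

When $\cD$ is convex, joint convexity of $\KL$ makes $\omega$ concave. It is also nondecreasing, with $\omega(0)=0$. The next two proofs use these properties.

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $\Phi(\psi;P,Q)$ be the expression to be bounded. It is convex and continuous in $\psi\in C_b(\R)$. It is concave and weakly continuous in $(P,Q)$ on the compact convex set $\cD^2$. Sion's minimax theorem gives $\inf_\psi\sup_{P,Q}\Phi=\sup_{P,Q}\inf_\psi\Phi$. It therefore suffices to show that $\inf_\psi\Phi\le\rho s_0$ for each fixed pair $(P,Q)$.

Let $f$ and $g$ be the densities of $P$ and $Q$ with respect to $P+Q$. Put
\[
t=\frac\gamma{1+\gamma},\qquad I=\int f^{1-t}g^t\,d(P+Q),\qquad D=-\frac1t\log I .
\]
Take $\psi/M$ to be $(1-t)\log(g/f)$ clipped to $[-B,B]$. As $B\to\infty$, both $\E_Pe^{\gamma\psi/M}$ and $\E_Qe^{-\psi/M}$ tend to $I$, by domination with $f+g$. A bounded measurable function is a limit in $(P+Q)$-measure of uniformly bounded continuous functions. Hence
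\begin{equation}\label{eq:renyi}
\inf_\psi\Phi\le\mu_Q-\mu_P-MD .
\end{equation}
We may assume that $D<\infty$.

Let $Q'=(1-\gamma)Q+\gamma P\in\cD$. Its absolutely continuous part has density $r=(1-\gamma)g/f+\gamma\ge\gamma$ with respect to $P$. By concavity, $\E_Pr^t\ge(1-\gamma)I+\gamma\ge I$. Define
\[
\phi_t(r)=\frac{1-r^t}t+r-1,\qquad\phi_0(r)=-\log r+r-1 .
\]
Then
\[
D\ge\frac{1-\E_Pr^t}t=\E_P\phi_t(r)+(1-\E_Pr),\qquad\KL(P\|Q')=\E_P\phi_0(r)+(1-\E_Pr),
\]
and $1-\E_Pr\ge0$. Both $\phi_t$ and $\phi_0$ vanish at $1$, together with their first derivatives. On $[\gamma,\infty)$,
\[
\phi_t''(r)/\phi_0''(r)=(1-t)r^t\ge(1-\gamma)\gamma^\gamma=:c_\gamma .
\]
Thus $\phi_t\ge c_\gamma\phi_0$ on this interval, and $\KL(P\|Q')\le D/c_\gamma$. It follows that
\[
(1-\gamma)(\mu_Q-\mu_P)=\mu_{Q'}-\mu_P\le\omega(D/c_\gamma)\le\omega(D)/c_\gamma .
\]
So $\mu_Q-\mu_P\le\rho(s_0+\sigma D)$, and \eqref{eq:renyi} completes the proof.
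\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:lower} and concavity,
\[
R^*_{T,\delta}(\cD)\ge(1-m^{-1/2})\,T\,\omega\big((1-2m^{-1/2})\eta\big)\ge(1-3m^{-1/2})\,T\omega(\eta).
\]

For the upper bound, let $\bar\Delta$ be the largest difference of means in $\cD$. For $P,Q\in\cD$, the mixture $Q'=e^{-\eta}P+(1-e^{-\eta})Q$ has $\KL(P\|Q')\le\eta$. Since $\eta\le1$, this gives $\omega(\eta)\ge\eta\bar\Delta/2$. Hence
\[
\sum_i\Delta_i\le K\bar\Delta\le2T\omega(\eta)/\ell .
\]
If $\omega(\eta)=0$, all means agree and the regret is zero. Assume that $\omega(\eta)>0$.

Let $\sigma$ be a supergradient of $\omega$ at $\eta$, so that $0\le\sigma\eta\le\omega(\eta)$. Apply Lemma~\ref{lem:score} with
\[
\gamma=m^{-1/2},\qquad s_0=\omega(\eta)-\sigma\eta,\qquad M=\rho\sigma+\gamma\omega(\eta)/\eta,\qquad s=\rho s_0+\gamma\omega(\eta).
\]
Run \scoreucb{} with the resulting score $\psi$, the scale $M$, and $\ell_1=\ell+\log2$. The hypotheses of Lemma~\ref{lem:index} hold with $\lambda=-M\log\E_1e^{-\psi/M}$. Since $K\ell=T\eta$, with probability at least $1-\delta$,
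\[
R_T\le\frac{2T\omega(\eta)}{\ell}+(1+5\gamma)\,T(M\eta+s)=\Big(\frac2\ell+(1+5\gamma)(\rho+2\gamma)\Big)T\omega(\eta).
\]
Finally, $\rho=1+O(\gamma\log(1/\gamma))$.
\end{proof}

\subsection{Adaptive Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
The converse follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:modulus}(ii), because the optimal arm of the hard instance is symmetric. For the upper bound, note that $\sum_ke^{-\ell_k}=(\pi^2/3-1)\delta/5\le\delta/2$. We check the hypotheses of Lemma~\ref{lem:index} with $\lambda=\mu_1$. Write $\theta=1-\gamma\ge1/2$.

\emph{The optimal arm.} The ratio $\tanh(y)/y$ decreases from $1$ to $0$ on $(0,\infty)$. So, for each $h>0$, there is a probability measure $\pi_h$ on $(0,\infty)$ with
\[
h\tanh(x/h)=\int x\,\mathbf 1\{|x|\le r\}\,\pi_h(dr).
\]
Assumption~\ref{ass:tnp} says that $\E_1[X\mathbf 1\{|X|\le r\}]\ge\mu_1$ for every $r$. Hence $h\,\E_1\tanh(X/h)\ge\mu_1$, and for all $k$,
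\[
\E_1e^{-\psi_k/M_k}=1-\theta\,\E_1\tanh(X/h_k)\le1-\mu_1/M_k\le e^{-\mu_1/M_k}.
\]

\emph{All arms.} Put $y=X/h_k$ and $Z=\psi_k(X)/M_k=-\log(1-\theta\tanh y)$. By convexity in $\theta$,
\[
Z\le-\theta\log(1-\tanh y)=\theta(y+\log\cosh y)\le\theta(y+a^\circ_\epsilon|y|^p).
\]
Also $|Z|\le\Lambda|\tanh y|$, where $\Lambda=\max\{1,\log(1/\gamma)\}$, and $\gamma\Lambda\le1$. Therefore
\[
\frac{M_k}\gamma\log\E_ie^{\gamma Z}\le M_k(\E_iZ+\gamma\E_iZ^2)\le\mu_i+(a^\circ_\epsilon+2\gamma\Lambda^2)\,uh_k^{-\epsilon}.
\]
This is \eqref{eq:upperscore} with $s=(a^\circ_\epsilon+2\gamma\Lambda^2)uh_k^{-\epsilon}$.

\emph{Choice of scale.} Let $h=(\epsilon a^\circ_\epsilon u/\eta)^{1/p}$, and choose $k$ with $h\le h_k\le(1+\gamma)h$. For every $\epsilon$ we have $\log\cosh1\le a^\circ_\epsilon\le1$. Hence
\[
\ell_k-\ell=O\big(\log m+\log(2+|\log(\epsilon u/\eta)|)\big).
\]
By Lemma~\ref{lem:index},
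\[
R_T\le\sum_i\Delta_i+\Big(1+O\Big(\gamma\Lambda^2+\frac{\ell_k-\ell}\ell\Big)\Big)\,T\,(h\eta+a^\circ_\epsilon uh^{-\epsilon}).
\]
By \eqref{eq:opt}, $h\eta+a^\circ_\epsilon uh^{-\epsilon}=C^\circ_\epsilon u^{1/p}\eta^{1/q}$. Finally, $\sum_i\Delta_i\le2Ku^{1/p}\le(2/\ell)Tu^{1/p}\eta^{1/q}$, since $\eta\le1$. This term is absorbed in the error, because $C^\circ_\epsilon\ge\log\cosh1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Optimality follows from Corollary~\ref{cor:linear}. In (b), apply it to a fixed pair that nearly attains $\omega^*(M)$. In (a), apply it to the pair in \eqref{eq:pair}, which gives $s\ge(\Gamma-H-o(1))uM^{-\epsilon}$.

For the upper bounds, rescale the rewards so that $M=1$, and let $v$ be the rescaled moment bound. In (a) we have $v\le1$. In (b) we enlarge $u$ so that $v\ge1$. Fix a small $\zeta>0$. Below, $m$ is large, and $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They may depend on $\epsilon$ and $\zeta$, and in (b) on the class and $v$. They are uniform over instances and, in (a), over $v\le1$. We use repeatedly that $A\to\infty$ and $A^{O(A)}=m^{o(1)}$.

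Put
\[
e_0=2vA^{-\epsilon}=o(v),\qquad N^*=\frac{A^2\ell}{\min\{v,1\}},\qquad\text{so that}\quad N^*v=O(A^2\ell).
\]
Every arm satisfies
\begin{equation}\label{eq:features}
|\mu_i|=O(1),\qquad|\E_if_0-\mu_i|\le e_0/2,\qquad\E_if_0^2\le Ae_0/2,\qquad\E_if_2\le v .
\end{equation}
Pointwise, $f_r^2\le f_2$ for $r\ge1$, $|f_r|\le f_2$ for $r\ge2$, and $|f_0-f_1|\le2Af_2$. The last bound follows from $|y-\tanh y|\le|y|^3/3$ and $\tanh^2y\ge\frac12\min\{y^2,1\}$.

\paragraph{Part I: Test functions.}
We construct a finite set $\cG$ of finite linear combinations of $f_1,f_2,\dots$, independent of $m$, such that for all $P,Q$ in the class some $g\in\cG$ satisfies
\begin{equation}\label{eq:cert}
\mu_Q-\mu_P+\E_Pg+\log\E_Qe^{-g}\le s .
\end{equation}
Here $s=(a_\epsilon+\zeta)v$ in (a), and $s=\omega^*(1)+\zeta$ in (b). In both cases $s$ is of order $v$. The set $\cG$ is used only in the analysis.

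In (b), apply the Donsker--Varadhan formula and Weierstrass approximation in the variable $\tanh y$. For each pair $(P,Q)$, they give a polynomial $g$ in $\tanh y$ that satisfies \eqref{eq:cert} strictly. Its constant term cancels and can be dropped. Strict inequality is an open condition on $(P,Q)$, so compactness of $\cD^2$ yields a finite $\cG$.

In (a), let $(\alpha,\beta)$ be optimal in \eqref{eq:a}. The function $1-y+\beta|y|^p$ has a positive minimum. Choose $B\ge\max\{1,1/\beta\}$ with $e^{-B}$ below this minimum, and let
\[
\psi(y)=\min\big\{B,\ y+\alpha\min\{|y|^p,By^2\}\big\}.
\]
Then $e^{-\psi}\le1-y+\beta|y|^p$. This is immediate when $\psi$ equals $B$ or $y+\alpha|y|^p$. Otherwise $By^2<|y|^p$, so $|y|<1$ and
\[
e^{-\psi}\le e^{-y}\le1-y+y^2\le1-y+\beta|y|^p .
\]
The function $(\psi-f_1)/f_2$ extends continuously to $[-\infty,\infty]$. Approximate it from above, within $\zeta$, by a polynomial $\Pi(\tanh y)$. The function $g=f_1+f_2\,\Pi(\tanh y)$ satisfies
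\begin{equation}\label{eq:g}
g\le y+(\alpha+\zeta)|y|^p,\qquad e^{-g}\le1-y+\beta|y|^p,\qquad|g-f_0|\le O(A)f_2 .
\end{equation}
So $\cG=\{g\}$ gives \eqref{eq:cert}, and $g$ does not depend on $v$.

In both cases, all degrees in $\cG$ are at most $A$ once $m$ is large.

\paragraph{Part II: The good event.}
Call arm $i$ \emph{typical} if $|S_{i,r}(N)-N\E_if_r|\le\gamma\ell$ for all $0\le r\le A$ and all $N\le N^*$. Define
\[
W_i=\sup_{N\ge0}\,\frac{S_{i,0}(N)-N(\mu_i+e_0)}A .
\]
Consider the following events.
\begin{enumerate}[label=(E\arabic*),itemsep=1pt]
\item For all $g\in\cG$ and all $N$, $\ \sum_{j\le N}g(X_{1,j})\ge-N\log\E_1e^{-g}-\ell-\log(2|\cG|)$.
\item For all $N$, $\ S_{1,0}(N)\ge N(\mu_1-e_0)-2A\ell$.
\item $\sum_iW_i\le2K+4\ell$.
\item Fewer than $\kappa$ arms are atypical.
\end{enumerate}
By Ville's inequality, (E1) fails with probability at most $\delta/2$. By \eqref{eq:features}, $\E_ie^{\pm f_0/A}\le e^{(\pm\mu_i+e_0)/A}$. So Ville's inequality and \eqref{eq:sumW} show that (E2) and (E3) each fail with probability at most $\delta^2$.

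For (E4), apply the maximal Bernstein inequality with $b=2A$, $V=N^*Av=O(A^3\ell)$ and $x=\gamma\ell$. The exponent is at least a constant times $\ell/A^{11}$. After a union bound over $r$, each arm is atypical with probability at most $e^{-\ell/A^{12}}$. The arms are independent, and $\kappa\ge K/\sqrt m\ge\sqrt m$. Hence (E4) fails with probability at most
\[
\binom K\kappa e^{-\kappa\ell/A^{12}}\le\big(e\sqrt m\;e^{-\ell/A^{12}}\big)^\kappa\le e^{-\sqrt m\,\ell/(2A^{12})}\le\delta^2 .
\]
The total failure probability is at most $\delta/2+3\delta^2\le\delta$. From now on, (E1)--(E4) hold.

\paragraph{Part III: The index of the optimal arm.}
We claim that $B_1\ge\mu_1-s-e_0$ at every selection. If arm 1 is promoted, this follows from (E2). Suppose that it is ordinary, with count $N\ge1$. There are four cases.

\emph{Case 1: $N<\gamma\ell$.} Then $B_1\ge A^4-A\ge\mu_1$.

\emph{Case 2: $N>N^*$.} By (E2), $B_1\ge\mu_1-e_0-2v/A$, and $2v/A\le s$.

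\emph{Case 3: $\gamma\ell\le N\le N^*$ and the arm is not eligible.} Then $N>A^2\ell$, which is possible only in (a), and $S_{1,2}(N)\le2\gamma\ell$. By \eqref{eq:g} and (E1),
\[
S_{1,0}(N)\ge\sum_{j\le N}g(X_{1,j})-O(A\gamma\ell)\ge N(\mu_1-\beta v)-\ell-O(A\gamma\ell).
\]
Since $A\gamma=o(1/A)$, adding $c_1\ell=(1+1/A)\ell$ gives $B_1\ge\mu_1-\beta v\ge\mu_1-s$.

\emph{Case 4: $N\le N^*$ and the arm is eligible.} It was not promoted, so $\kappa$ other arms had been promoted with its signature. By (E4) one of them, say $i$, is typical. Hence
\[
|S_{1,r}(N)-N\E_if_r|\le2\gamma\ell\qquad\text{for }0\le r\le A .
\]
Take $g\in\cG$ satisfying \eqref{eq:cert} for $(P,Q)=(\nu_i,\nu_1)$. Then $N\E_ig\ge\sum_{j\le N}g(X_{1,j})-O(\gamma\ell)$. Together with \eqref{eq:cert} and (E1), this gives
\[
N(\mu_i-\mu_1+s)\ge N\big(\E_ig+\log\E_1e^{-g}\big)\ge-\ell-O(\gamma\ell).
\]
Therefore
\[
S_{1,0}(N)\ge N(\mu_i-e_0)-2\gamma\ell\ge N(\mu_1-s-e_0)-\ell-O(\gamma\ell).
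\]
Adding $c_1\ell$ proves the claim.

By the claim and the definition of $W_i$, whenever arm $i$ is selected with count $n$ and coefficient $c_i$,
\begin{equation}\label{eq:select}
n\,(\Delta_i-s-2e_0)\le c_i\ell+AW_i .
\end{equation}

\paragraph{Part IV: The cost of promotions.}
Call arm $i$ \emph{exceptional} if it is atypical or $W_i>\ell$. By (E3) and (E4), there are at most $\kappa+6K/m$ such arms.

Consider a non-exceptional arm $i$ promoted at count $N$. Since $N\ge\gamma\ell\to\infty$, it was selected as an ordinary arm at a count $n\ge N/2$. So \eqref{eq:select} gives
\begin{equation}\label{eq:gap}
\Delta_i\le s+2e_0+2(2+A)\ell/N .
\end{equation}
If $N>N^*$, then $\Delta_i\le s+o(v)$. Call such an arm \emph{near-optimal}.

Now suppose that $N\le N^*$. We count the signatures that the arm can have. By eligibility, typicality and $\E_if_2\le v$, the count $N$ lies in $[\gamma\ell,A^2\ell]$ or in $[\gamma\ell/v,N^*]$. In each interval, the ratio of the endpoints is $O(A^6)$. All arms follow the same sequence of counts, whose consecutive terms have ratio at least $1+\gamma$. So $N$ takes $O(A^5)$ values.

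For each value of $N$, typicality, \eqref{eq:features} and \eqref{eq:gap} give
\begin{align*}
|S_{i,r}(N)|&\le Nv+\gamma\ell=O(A^2\ell)\qquad(r\ge2),\\
|S_{i,1}(N)-S_{i,0}(N)|&\le2A\,S_{i,2}(N)=O(A^3\ell),\\
|S_{i,0}(N)-N\mu_1|&\le N\Delta_i+Ne_0+\gamma\ell=O(A^2\ell).
\end{align*}
Each of the other $A+1$ coordinates of the signature therefore takes $O(A^7)$ values. In total there are $A^{O(A)}=m^{o(1)}$ possible signatures, and each is used for at most $\kappa$ promotions.

Let $J$ be the set of promoted arms that are not near-optimal. We have shown that
\[
|J|\le\kappa\,m^{o(1)}+6K/m\le Km^{-1/2+o(1)}.
\]

\paragraph{Part V: The regret.}
Fix $T$. Let $n_i$ be the count of arm $i$ at its last selection up to time $T$, with $n_i=0$ if there was none. For near-optimal arms use $\Delta_i\le s+o(v)$, and for all other arms use \eqref{eq:select}. Since $\sum_in_i\le T$,
\[
\sum_in_i\Delta_i\le(s+o(v))\,T+(1+1/A)K\ell+2A\ell\,|J|+A\sum_iW_i .
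\]
The last two terms are $o(K\ell)$, by Part IV and (E3). Arm $i$ has been pulled at most $(1+\gamma)n_i+1$ times, and $\sum_i\Delta_i=O(K)=o(K\ell)$. Hence, for all $T$ simultaneously,
\[
R_T\le(1+o(1))K\ell+(s+o(v))\,T .
\]
Undo the rescaling, choose $\zeta$ small, and then take $m$ large. This proves (a) and (b).
\end{proof}

\end{document}
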